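# MAXIMAL INEQUALITIES FOR SPARSE U-PROCESSES OF GROWING ORDER WITH APPLICATIONS TO SIMPLICIAL DEPTH

Claude

*Autonomous unpublished manuscript*

Running Head: Sparse U-processes and simplicial depth.

**Abstract**

A maximal inequality is proved for U-processes of order $k$ indexed by sparse Vapnik–Chervonenkis classes of sets. Errors are measured relative to a bound $\lambda$ on the probability of the sets under all product measures. The inequality holds for sample sizes $n\ge\max\{4k^2,\log(1/\lambda)\}$, so $\lambda$ may be exponentially small in $k$.

Simplicial depth in $\mathbb R^d$, computed with open simplices, is such a process, with $k=d+1$ and $\lambda=2^{-d}$. For every distribution and $n\ge4k^2$, its expected uniform error is at most $2^{-d}d/\sqrt n$, up to logarithmic factors. For every angularly symmetric density, the simplicial median loses at most a fraction $d^2/n$ of the maximal depth in expectation, again up to logarithmic factors. For $d\ge2$, both bounds are minimax optimal apart from those factors. For scale mixtures of normals whose inverse scale has a fixed law with ten moments, the simplicial median is asymptotically normal when $d\ge7$ and $d^2(\log n)^9/n\to0$.

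*MSC 2020 subject classifications.* Primary 62H12, 60E15; secondary 62E20, 60D05.

*Key words and phrases.* Maximal inequality, U-process of growing order, hypergraph Lagrangian, Upper Bound Theorem, simplicial depth, simplicial median.

## 1. Introduction.

Draw $X_1,\dots,X_n$ independently from a distribution $P$ on a space $\mathcal S$. For a function $f$ on $\mathcal S^k$, let $U_n^kf$ be the average of $f(X_{i_1},\dots,X_{i_k})$ over the $(n)_k=n(n-1)\cdots(n-k+1)$ choices of distinct indices, and let $P^kf$ be its mean. We identify sets with their indicators. Our subject is the process $\{U_n^kC:C\in\mathcal C\}$ when $k$ is large and every $P^kC$ is exponentially small.

The leading example is the simplicial depth of Liu (1990). Take $\mathcal S=\mathbb R^d$ and $k=d+1$. Let $C_\theta$ be the set of $k$-tuples whose convex hull has $\theta$ in its interior, and put
$$D_n(\theta)=U_n^kC_\theta,\qquad D(\theta)=P^kC_\theta .$$
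A maximizer $\hat\theta$ of $D_n$ is a *simplicial median*. The depth $D$ never exceeds $2^{-d}$. It equals $2^{-d}$ at $\mu$ if $P$ has a density and is *angularly symmetric* about $\mu$, that is, if $(X-\mu)/|X-\mu|$ has a symmetric law. An error bound is therefore informative only when it is small compared with $2^{-d}$.

We show that, for every $P$ and $n\ge4k^2$,
$$\mathbb E\sup_\theta\,2^d|D_n(\theta)-D(\theta)|\le K\,d\log(ed)\sqrt{\frac{\log n}{n}}, \tag{1}$$
where $K$ is universal. For every angularly symmetric density we also show that
$$\mathbb E\big[1-2^dD(\hat\theta)\big]\le K\,\frac{d^2\log(ed)\log n}{n}. \tag{2}$$
For $d\ge2$, no estimator improves on either bound by more than the logarithmic factors, even in the normal location model. Thus $d^2$ observations, up to logarithms, are necessary and sufficient to estimate simplicial depth. We then prove asymptotic normality of the median for a class of scale mixtures of normals, provided $d\ge7$ and $d^2(\log n)^9/n\to0$. For normal data with $d\to\infty$, it is fully efficient.

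Sherman (1994) proved maximal inequalities for degenerate U-processes of any fixed order, and named Liu's median as an application to be pursued. For fixed $d$, uniform limit theorems for $D_n$ are due to Dümbgen (1992) and Arcones and Giné (1993). Arcones, Chen and Giné (1994) proved asymptotic normality of the median. In these works the dependence on the order is absorbed into constants.

Song, Chen and Kato (2019) treat U-statistics of growing order. Minsker and Yao (2026) give deviation inequalities for U-processes of growing order and apply them to halfspace depth. For the halfspace median, optimal rates in growing dimension are known (Chen, Gao and Ren (2018)). We know of no corresponding result for simplicial depth. The kernel $2^dC_\theta$ has supremum $2^d$, and at a center of symmetry it has variance $2^d-1$. Bounds based on these quantities, such as those from Hoeffding's (1963) blocking argument, need a sample size exponential in $d$.

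We measure a kernel instead by its largest mean under product measures. For $2^dC_\theta$ this is one, by the Upper Bound Theorem of Wagner and Welzl (2001). A deterministic inequality for matchings then takes the place of symmetrization.

Open simplices are essential. With closed ones the population depth of a density is unchanged, but every data point has sample depth at least $k/n$, which exceeds $2^{-d}$ until $n\ge k2^d$. We do not claim that our logarithmic factors are sharp, and we leave open the behavior of the median for $n$ between $d$ and $d^2$.

Sections 2 and 3 establish a moment inequality and the matching inequality. Section 4 combines them into the maximal inequality. Section 5 deduces (1) and (2). Section 6 gives the lower bounds and the limiting distribution.

Throughout, $K$ is a universal constant that may change from line to line, and $\|\cdot\|_q$ is the $\mathcal L^q(\mathbb P)$ norm. Suprema and unions are assumed measurable. They are universally measurable in the application.

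## 2. Moment Inequality.

**DEFINITION 1.** A bounded, nonnegative, symmetric function $f$ on $\mathcal S^k$ is a *normalized kernel* if $Q^kf\le1$ for every probability measure $Q$ on $\mathcal S$.

The quantity $\sup_QQ^kf$ is known in combinatorics as the Lagrangian; it goes back to Motzkin and Straus (1965).

Fix a normalized kernel and $n\ge k^2$. For complex measures $\mu_1,\dots,\mu_n$, define
$$\mathcal U(\mu_1,\dots,\mu_n)=(n)_k^{-1}\sum(\mu_{i_1}\otimes\cdots\otimes\mu_{i_k})f,$$
the sum running over distinct indices. This is symmetric, and affine in each of its $n$ slots. Replace each $\mu_i$ by $|\mu_i|$, add the terms with repeated indices, and apply Definition 1 with $Q$ proportional to $\sum|\mu_i|$. Since $n^k/(n)_k\le1+k^2/n$, we obtain, with total variation norms,
$$|\mathcal U|\le\Big(1+\frac{k^2}n\Big)\Big(\frac1n\sum_i\|\mu_i\|\Big)^k\le2\exp\Big(\frac kn\sum_i(\|\mu_i\|-1)\Big). \tag{3}$$
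If $g$ is real with $Pg=0$ and $z$ is complex, then by Cauchy–Schwarz,
$$\|(1+zg)P\|\le(1+|z|^2Pg^2)^{1/2}. \tag{4}$$
We will combine (3) and (4) with Cauchy's estimate for Taylor coefficients.

We also need Theorem 4.1 of Pinelis (1994). If $Y_i$ is a Hilbert space martingale with $Y_0=0$ and differences $\Delta_i$, then for $q\ge2$,
$$\big\|\max_i|Y_i|\big\|_q\le K\sqrt q\,\Big\|\Big(\sum_i\mathbb E_{i-1}|\Delta_i|^2\Big)^{1/2}\Big\|_q+Kq\big\|\max_i|\Delta_i|\big\|_q. \tag{5}$$

**LEMMA 2.** *Let $|\cdot|$ be a Hilbert norm, with $p=2$, or the Schatten $p$-norm, with $p\ge2$. Let $Y_i$ be a bounded martingale with $Y_0=0$. Let $v_i^2$ be the supremum of $\mathbb E_{i-1}J(\Delta_i)^2$ over linear functionals $J$ of norm one. Then, for $q\ge4$,*
$$\big\|\max_i|Y_i|\big\|_q\le K\Big[\sqrt q\,\big\|({\textstyle\sum} v_i^2)^{1/2}\big\|_q+q\big\|\max_i|\Delta_i|\big\|_q+\sqrt p\,\big\|({\textstyle\sum}|\Delta_i|^2)^{1/2}\big\|_q\Big].$$

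PROOF. Ball, Carlen and Lieb (1994) show that $|A+B|^2+|A-B|^2\le2|A|^2+2(p-1)|B|^2$. Hence $|A+tB|^2-(p-1)t^2|B|^2$ is concave in $t$. If $J_i$ is the norming functional of $Y_i$, it follows that
$$|Y_m|^2\le2\sum_{i\le m}|Y_{i-1}|J_{i-1}(\Delta_i)+p\sum_{i\le m}|\Delta_i|^2 .$$
Apply (5), with exponent $q/2$, to the first sum, and then use Cauchy–Schwarz. Writing $x$ for the left side of the assertion and $x_1,x_2,x_3$ for the three terms on its right, we get $x^2\le Kx(x_1+x_2)+x_3^2$. □

Write $\pi_jf(x_1,\dots,x_j)=\big[(\delta_{x_1}-P)\otimes\cdots\otimes(\delta_{x_j}-P)\otimes P^{k-j}\big]f$ for the Hoeffding projections.

**MOMENT INEQUALITY.** *Let $f$ be a normalized kernel, let $n\ge k^2$, and put $\tau=\sqrt{qk\log(ek)/n}$.*

(i) *If $q\ge2$, then $\|U_n^kf-P^kf\|_q\le K(\tau+qk/n)$.*

(ii) *If $k\ge3$, $q\ge\max\{4,k,\log n\}$ and $\tau\le1$, then*
$$\Big\|U_n^kf-P^kf-kU_n^1\pi_1f-\binom k2U_n^2\pi_2f\Big\|_q\le K\tau^3 .$$

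PROOF. Let $i+r\le n$. Put $\delta_{X_1},\dots,\delta_{X_i}$ in the first $i$ slots of $\mathcal U$, the measures $P+z_j(\delta_{x_j}-P)$, $1\le j\le r$, in the next $r$ slots, and $P$ in the rest. Let $H_i^r(x_1,\dots,x_r)$ be the coefficient of $z_1\cdots z_r$. It is symmetric, it integrates to zero in each argument, and
$$H_n^0=U_n^kf,\qquad H_0^r=\frac{(k)_r}{(n)_r}\pi_rf,\qquad H_i^r=H_{i-1}^r+H_{i-1}^{r+1}(X_i,\cdot). \tag{6}$$

Put $b=k/n$ and $a_i=\min\{b,\sqrt{b/(n-i)}\}$. Then $a_i$ is nondecreasing, $b^2/a_i^2\le k$, and $\sum_{i<n}a_i^2\le Kb\log(ek)$.

For a function $h$ of $s$ variables, let $[h]_s$ be the supremum of $P^s(h\cdot g_1\otimes\cdots\otimes g_s)$ over real $g_j$ with $Pg_j^2\le1$. For $s=0,1,2$ this is the absolute value, the $\mathcal L^2(P)$ norm and the operator norm. We claim that, for $s\le r\le3$ and $x\in\mathcal S^{r-s}$,
$$[H_i^r(x,\cdot)]_s\le Kb^{r-s}a_i^s. \tag{7}$$

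We may assume $r\ge1$ and $Pg_j=0$. Let $t=\lfloor(n-i)/r\rfloor$. Give each coordinate of $x$ one slot as above, with $|z|=1/b$. Give each $g_j$ a group of $t$ slots, all filled with $(1+z_jg_j)P$, where $|z_j|=1/(ta_i)$. The coefficient of the product of the $r$ complex variables is then $t^s$ times the integral to be bounded.

A coordinate of $x$ contributes at most $2$ to the exponent in (3). A function $g_j$ contributes at most $bt\min\{|z_j|,|z_j|^2/2\}\le r$. So $|\mathcal U|\le K$, and Cauchy's estimate gives (7).

Part (i) follows from (5) and (7), applied to the martingale differences $H^1_{i-1}(X_i)$.

For (ii), put $R_i^3=H_i^3$ and $R_i^r=\sum_{l\le i}R_{l-1}^{r+1}(X_l,\cdot)$ for $r=2,1,0$. By (6), the remainder in (ii) is $R_n^0$. We show by downward induction on $r$ that, for $s\le r$ and each fixed $x$,
$$\big\|[R_i^r(x,\cdot)]_s\big\|_q\le K\tau^{3-r}b^{r-s}a_i^s. \tag{8}$$
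For $r=3$ this is (7). For $r<3$, put $\kappa=\tau^{2-r}b^{r-s}a_i^s$, and apply Lemma 2 to $\Delta_l=R^{r+1}_{l-1}(X_l,x,\cdot)$, $l\le i$. We first check that
$$\big\||\Delta_l|\big\|_q\le Kb\kappa,\qquad\|v_l\|_q\le Ka_{l-1}\kappa. \tag{9}$$

If $s\le1$, use the Hilbert norm $[\cdot]_s$. Then $v_l=[R_{l-1}^{r+1}(x,\cdot)]_{s+1}$. Since $X_l$ is independent of $R^{r+1}_{l-1}$, both bounds follow from the inductive hypothesis.

If $s=2$, then $r=2$, and we use the Schatten norm with $p=2\log(ek)$. Write $a=a_{l-1}$. By (7), $\Delta_l$ has operator norm at most $Kba^2$ and Hilbert–Schmidt norm at most $Kb^3$. For $Pg^2\le1$, the corresponding bounds for $\int H^3_{l-1}(y,\cdot,\cdot)g(y)\,P(dy)$ are $Ka^3$ and $Kab^2$. Interpolating between the two norms costs a factor $(b^2/a^2)^{2/p}\le e$, which gives (9).

Lemma 2 and Minkowski's inequality now bound the left side of (8) by
$$K\kappa\big[\sqrt{qb\log(ek)}+qbn^{1/q}+b\sqrt{pn}\,\big]\le K\kappa\tau .$$
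The last step uses $q\ge\log n$, $q\ge k$ and $\tau\le1$. □

Mixed norms of this kind appear in Giné, Latała and Zinn (2000), and derivative bounds are used for higher-order concentration by Adamczak and Wolff (2015). Here all the required norms are controlled by the Lagrangian alone.

## 3. Matching Inequality.

For a normalized kernel $f$, let
$$M_r(f)=U_n^{rk}(f\otimes\cdots\otimes f)$$
be the average of $f(I_1)\cdots f(I_r)$ over pairwise disjoint $k$-subsets $I_1,\dots,I_r$ of the sample. Its mean involves only independent blocks. We show that it controls $U_n^kf$ for every realization of the sample.

**LEMMA 3.** *Fix $m\ge2k^2$ points. Let $\bar f$ be the average of $f$ over their $k$-subsets, and let $(I,I')$ be a uniformly chosen disjoint pair of such subsets. Then*
$$|\mathbb Ef(I)f(I')-\bar f^2|\le K\frac km\Big(1+\frac{2k^2}m-\bar f\Big).$$

PROOF. For a $j$-subset $A$, let $f_j(A)$ be the average of $f(I)$ over $I\supseteq A$. Let $\sigma_j^2$ be the variance of $f_j(A)$ for uniform $A$. We may center $f$ in the left side, because $I$ and $I'$ are each uniform. Expand the indicator of disjointness as $\sum_{A\subseteq I\cap I'}(-1)^{|A|}$ to get
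$$\mathbb Ef(I)f(I')-\bar f^2=\frac{\binom mk}{\binom{m-k}k}\sum_{j=1}^k(-1)^j\frac{\binom kj^2}{\binom mj}\sigma_j^2 .$$
The right side is at most $2\sum_j(k^2/m)^j\sigma_j^2/j!$ in absolute value. It therefore suffices to prove
$$\sigma_j^2\le Ke^{4j}/k,\qquad\sigma_1^2\le K(1+k^2/m-\bar f)/k. \tag{10}$$

Let $\Psi(w)=\binom mk^{-1}\sum_If(I)\prod_{l\in I}w_l$. By (3), $|\Psi(w)|\le(1+k^2/m)(m^{-1}\sum|w_l|)^k$.

Fix $A$ with $|A|=i<k$. Take $|w_l|=m/k$ on $A$. Off $A$, take $w_l=1+zh_l$, where $|z|^2=1/k$ and the $h_l$ have average zero and mean square one. By (4), $|\Psi|\le2e^{i+1/2}$. The coefficient of $z\prod_{l\in A}w_l$ is $(k)_{i+1}/(m)_i$ times the average of $h_lf_{i+1}(A\cup\{l\})$ over $l\notin A$.

Since $(k)_{i+1}\ge(k/e)^{i+1}$, Cauchy's estimate shows that $f_{i+1}(A\cup\{l\})$ has standard deviation at most $2e^{2i+3/2}/\sqrt k$ in $l$. Revealing the elements of a random $j$-subset one at a time and adding the variances gives the first bound in (10).

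The coefficient of a single $w_l$, with the other variables equal to one, is $(k/m)f_1(l)$. Cauchy's estimate thus also gives $f_1\le2e$. Now put $w_l=1+z(f_1(l)-\bar f)$ for all $l$, and call the resulting polynomial $\psi(z)$. Then $\psi(0)=\bar f$, $\psi'(0)=k\sigma_1^2$, and $|\psi(z)|\le4$ when $k\sigma_1^2|z|^2\le1$.

Recall that $k\sigma_1^2\le K$. For a small enough universal $z>0$, all the $w_l$ are nonnegative, and
$$1+k^2/m\ge\psi(z)\ge\bar f+zk\sigma_1^2-8z^2k\sigma_1^2\ge\bar f+zk\sigma_1^2/2 .$$
This is the second bound. □

**MATCHING INEQUALITY.** *Let $f$ be a normalized kernel, $n\ge4k^2$ and $1\le r\le n/2k$. Put $\Lambda=1+4k^2/n$. Then, for every sample,*
$$\Lambda^2-M_r(f)^{2/r}\le e^{Krk/n}\big[\Lambda^2-(U_n^kf)^2\big].$$
*In particular,*
$$U_n^kf\le M_r(f)^{1/r}+K\sqrt{rk/n}, \tag{11}$$
$$1-M_r(f)^{1/r}\le K(\Lambda-U_n^kf). \tag{12}$$

PROOF. Put $M_0=1$, and choose disjoint $I_1,\dots,I_r$ uniformly. For $1\le j<r$, let $F=f(I_1)\cdots f(I_{j-1})$, and let $\bar f\le\Lambda$ be the average of $f$ over the points outside these $j-1$ sets. There are at least $n/2$ such points. We have $M_{j-1}=\mathbb EF$ and $M_j=\mathbb EF\bar f$. By Lemma 3 and Cauchy–Schwarz, with $\eta=Kk/n$,
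$$M_{j+1}\ge\mathbb EF\big[\bar f^2-\eta(\Lambda-\bar f)\big]\ge M_j^2/M_{j-1}-\eta(\Lambda M_{j-1}-M_j).$$
As long as they are positive, the ratios $\rho_j=M_j/M_{j-1}\le\Lambda$ therefore satisfy
$$\rho_j\rho_{j+1}\ge\rho_j^2-\eta(\Lambda-\rho_j). \tag{13}$$

We may assume that $(1+2\eta)^r(\Lambda^2-\rho_1^2)<\Lambda^2$, since otherwise there is nothing to prove. We claim that $\rho_j>0$ and $\Lambda^2-\rho_j^2\le(1+2\eta)^{j-1}(\Lambda^2-\rho_1^2)$ for $j\le r$. If this holds for some $j<r$, then
$$\rho_j^2-2\eta(\Lambda-\rho_j)\ge\Lambda^2-(1+2\eta)(\Lambda^2-\rho_j^2)>0 .$$
By (13), $\rho_{j+1}$ is positive and its square is at least the left side. The claim follows by induction.

The first inequality now follows because $M_r=\rho_1\cdots\rho_r$ and $\rho_1=U_n^kf$. It implies (11) and (12), since $rk/n\le1$ and $1\le\Lambda\le2$. □

## 4. Maximal Inequality.

**DEFINITION 4.** Let $0<\lambda\le1\le B$, and let $V$ be a positive integer. A class $\mathcal C$ of symmetric subsets of $\mathcal S^k$ is *sparse*$(\lambda,B,V)$ for $P$ if

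(i) its Vapnik–Chervonenkis (VC) dimension is at most $V$;

(ii) $Q^kC\le\lambda$ for all $C\in\mathcal C$ and all probability measures $Q$;

(iii) $P^{rk}\big(\bigcup_{C\in\mathcal C}C^r\big)\le B^{V+r}\lambda^r$ for all $r\ge1$.

Condition (iii) bounds the chance that $r$ independent $k$-tuples lie in a common member of $\mathcal C$. Every symmetric VC class is sparse$(1,1,V)$. For any set $C$, write $\Gamma_n(C)=U_n^kC/\lambda$ and $\Gamma(C)=P^kC/\lambda$.

**MAXIMAL INEQUALITY.** *Let $\mathcal C$ be sparse$(\lambda,B,V)$ for $P$, and let $n\ge\max\{4k^2,\log(1/\lambda)\}$. Put $\Omega=V\log(Bn)$. Then*
$$\mathbb E\sup_{\mathcal C}|\Gamma_n-\Gamma|\le K\sqrt{k\,\Omega\log(ek)/n}. \tag{14}$$
*Moreover, if $\hat{\mathcal C}$ is the set of maximizers of $\Gamma_n$ in $\mathcal C$, then*
$$\mathbb E\sup_{\hat{\mathcal C}}(1-\Gamma)\le K\Big[1-\sup_{\mathcal C}\Gamma+\frac{k(k+\Omega)}n\Big]. \tag{15}$$

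PROOF. By (3), both left sides are at most $2$. So we may assume that $k\Omega\le n/8$ and that $n$ exceeds a universal constant.

*Counting traces.* Let $\mathcal G$ consist of the members of $\mathcal C$ and their differences $C\setminus C'$. By Sauer's lemma, its VC dimension is less than $12V$. For each $G\in\mathcal G$, the function $G/\lambda$ is a normalized kernel.

Take $N=\lceil n^5/\lambda\rceil$ auxiliary independent points from $P^k$, and let $\Pi$ be the number of traces of $\mathcal G$ on them. The number of traces is at most the number of shattered subsets (Pajor (1985)). A shattered subset lies in a member of $\mathcal C$. Hence, by (iii),
$$\mathbb E\Pi\le\sum_{j\le12V}\binom NjB^{V+j}\lambda^j\le B^V(1+BN\lambda)^{12V}\le e^{K\Omega}. \tag{16}$$

We draw two conclusions from (16). The first is that $\mathcal C$ has a subset $\mathcal C_0$, of size at most $2\mathbb E\Pi$, such that each $C\in\mathcal C$ satisfies $\Gamma(C\triangle C_0)\le1/n$ for some $C_0\in\mathcal C_0$. Otherwise there would be $\lfloor2\mathbb E\Pi\rfloor+1\le e^{Kn}$ members with $\Gamma(C\triangle C')>1/n$ for each pair. A given pair has equal traces with probability at most $e^{-n^4}$. All their traces would then be distinct with probability at least $1/2$, which is impossible by Markov's inequality.

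For the second, let $0\le z\le1$, and put $\mathcal G_z=\{G\in\mathcal G:\Gamma(G)\le z\}$ and $F_{z,r}=\bigcup_{G\in\mathcal G_z}G^r$. We claim that, for $r\le n$,
$$P^{rk}F_{z,r}\le e^{K\Omega}\big[(z+1/n)\lambda\big]^r. \tag{17}$$
Let $P_N$ be the empirical measure of the auxiliary points. The relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1) gives
$$\mathbb P\Big\{\sup_{\mathcal G}\frac{P_NG-P^kG}{\sqrt{P_NG}}>t\Big\}\le4(2N+1)^{12V}e^{-Nt^2/4}.$$
Take $t^2=\lambda/2n^2$. Since $V\le n$ and $\log N\le Kn$, the right side is at most $e^{Kn^2-n^3/8}\le(\lambda/n)^n$.

Outside this event, $P_NG\le(z+1/n)\lambda$ for all $G\in\mathcal G_z$. The fraction of $r$-subsets of the auxiliary points that lie in a common member of $\mathcal G_z$ is then at most $\Pi[(z+1/n)\lambda]^r$. This fraction has mean $P^{rk}F_{z,r}$, so (17) follows from (16).

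*Proof of (14).* By the choice of $\mathcal C_0$,
$$\sup_{\mathcal C}|\Gamma_n-\Gamma|\le\max_{\mathcal C_0}|\Gamma_n-\Gamma|+\frac1n+\sup_{\mathcal G_{1/n}}\Gamma_n .$$
Part (i) of the Moment Inequality, with $q=2\Omega$, bounds the mean of the first term by the right side of (14). For the last term, take $r=\lceil\Omega\rceil$ in (11):
$$\sup_{\mathcal G_{1/n}}\Gamma_n\le\lambda^{-1}\big(U_n^{rk}F_{1/n,r}\big)^{1/r}+K\sqrt{rk/n}.$$
By Jensen's inequality and (17), the first term on the right has mean at most $K/n$.

*Proof of (15).* Take $r=\lfloor n/2k\rfloor\ge\Omega$, and define
$$Y=\sum_{z\in\{0,1/n,\dots,1\}}\big[(z+1/n)\lambda\big]^{-r}\,U_n^{rk}F_{z,r}.$$
By (17), $\mathbb EY\le e^{K\Omega}$. For every $C\in\mathcal C$, we have $M_r(C/\lambda)^{1/r}\le Y^{1/r}(\Gamma(C)+2/n)$. Together with (12), this gives
$$1-\Gamma(C)\le K\big(\Lambda-\Gamma_n(C)\big)+2/n+2(Y^{1/r}-1)_+ .$$
Now take the supremum over $\hat{\mathcal C}$, and then expectations. To finish, note that $\mathbb E\sup_{\mathcal C}\Gamma_n\ge\sup_{\mathcal C}\Gamma$ and
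$$\mathbb E(Y^{1/r}-1)_+\le(1+\mathbb EY)^{1/r}-1\le K\Omega/r. \qquad □$$

The use of an auxiliary sample to count small traces is in the spirit of Clarkson and Shor (1989) and of the shallow packing lemma (see Mustafa (2016)). The usual double-sample argument is not enough here, because passing from a double sample to one half can inflate a nonnegative U-statistic by a factor $2^k$.

## 5. Consequences.

From now on $\mathcal S=\mathbb R^d$ and $k=d+1$. We write $\Gamma_n(\theta)=2^dD_n(\theta)$ and $\Gamma(\theta)=2^dD(\theta)$.

Wagner and Welzl (2001) proved the following. For $N>m$ independent points from an absolutely continuous distribution on $\mathbb R^m$, the probability that their convex hull contains the origin is at most
$$2^{1-N}\sum_{i=0}^{N-m-1}\binom{N-1}i. \tag{18}$$
Equality holds under angular symmetry about the origin (Wendel (1962)).

The event that the origin is *interior* to the hull is open. Convolving with a normal law of vanishing variance therefore shows that (18) bounds its probability under every distribution.

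**LEMMA 5.** *For every $P$, the class $\{C_\theta:\theta\in\mathbb R^d\}$ is sparse$(2^{-d},e^2k,V)$ for some $V\le Kd\log(ed)$.*

PROOF. The facets of $m$ simplices lie in $mk$ hyperplanes. These divide $\mathbb R^d$ into at most $\sum_{i\le d}2^i\binom{mk}i\le(4em)^d$ faces. Shattering requires $2^m\le(4em)^d$, which gives (i). We take $V\ge k$. Condition (ii) is (18) with $N=k$ and $m=d$.

Condition (iii) is trivial for $r=1$. For $r\ge2$, choose $v_1,\dots,v_r$ that span $\mathbb R^{r-1}$ and sum to zero. Give $X_1,\dots,X_{rk}$ independent uniform colors $c_i\in\{1,\dots,r\}$, and form the independent, identically distributed vectors
$$(X_i,1)\otimes v_{c_i}\in\mathbb R^{k(r-1)}.$$

Suppose that each color occurs $k$ times, and that the $r$ monochromatic simplices have a common interior point $\theta$. The vectors then span $\mathbb R^{k(r-1)}$. Weighting them by the barycentric coordinates of $\theta$, which are positive, gives $(\theta,1)\otimes\sum_jv_j=0$. So the origin is interior to their hull. By (18), this has probability at most
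$$2^{1-rk}\sum_{i<k}\binom{rk-1}i\le2^{-rd}(er)^k .$$

The colors are balanced with probability $(rk)!/(k!^rr^{rk})\ge(e\sqrt k)^{-r}$. Also $(er)^k\le k^ke^r$. Therefore
$$P^{rk}\Big(\bigcup_\theta C_\theta^r\Big)\le k^k(e^2\sqrt k)^r2^{-rd}. \qquad □$$

The tensor construction comes from Sarkaria's (1992) proof of Tverberg's theorem, in the form given by Bárány and Onn (1997). Soberón (2018) used it with random colors.

**MAIN COROLLARY.** *Let $P$ be any distribution on $\mathbb R^d$, and let $\mathcal M_n$ be the set of simplicial medians. If $n\ge4k^2$, then (1) holds. For all $n\ge k$,*
$$\mathbb E\sup_{\mathcal M_n}(1-\Gamma)\le K\Big[1-\sup_\theta\Gamma(\theta)+\frac{d^2\log(ed)\log n}n\Big]. \tag{19}$$
*In particular, (2) holds if $P$ has an angularly symmetric density.*

PROOF. Apply the Maximal Inequality and Lemma 5. Inequality (19) is trivial when $n<4k^2$. Under angular symmetry, $\sup\Gamma=1$. □

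## 6. The Simplicial Median.

Consider the model
$$X=\mu+\Sigma^{1/2}\xi/W, \tag{20}$$
where $\Sigma$ is positive definite, $\xi$ has the standard normal law $\gamma$ on $\mathbb R^d$, and $W>0$ is independent of $\xi$. The quantities $d$, $\mu$ and $\Sigma$ may vary with $n$. We use the following assumptions.

**A1.** The law of $W$ is fixed, and $\mathbb EW^{10}<\infty$.

**A2.** $d\ge7$ and $d^2(\log n)^9/n\to0$.

Assumption A1 admits the normal and all multivariate $t$ distributions, including the Cauchy. By affine equivariance, we take $\mu=0$ and $\Sigma=I$ in proofs unless stated otherwise.

Let $\omega$ be the uniform law of a unit vector $v$, and let $|\cdot|_\omega$ be the $\mathcal L^2(\omega)$ norm. Put $m(t)=\mathbb E[2\Phi(Wt)-1]$, where $\Phi$ is the standard normal distribution function, and put $c_W=\sqrt{2/\pi}\,\mathbb EW$. Then $|m(t)|\le c_W|t|$ and $|m(t)-c_Wt|\le t^2\mathbb EW^2$. Hence
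$$|v'\theta|_\omega=|\theta|/\sqrt d,\qquad|m(v'\theta)-c_Wv'\theta|_\omega\le\sqrt3\,\mathbb EW^2|\theta|^2/d. \tag{21}$$

### 6.1. Curvature and Lower Bounds.

**LEMMA 6.** *Let $d\ge2$, and let $f=2^dC_0$.*

(i) *Under $\gamma$, we have $\gamma^kf=1$ and, almost everywhere, $\pi_1f=0$ and*
$$\pi_2f(x,y)=-\int\operatorname{sgn}(v'x)\operatorname{sgn}(v'y)\,\omega(dv).$$

(ii) *Under (20) with $\mu=0$, $\Sigma=I$ and A1, there is a $c>0$, depending only on the law of $W$, such that*
$$1-\Gamma(\theta)\ge c\min\{1,d|\theta|^2\}.$$

PROOF. (i) The mean is given by Wendel's formula, and $\pi_1f=0$ by invariance under rotations and positive scaling.

Fix $x$ and $y$ at angle $\alpha\in(0,\pi)$. Project the other $d-1$ points onto the orthogonal complement of $x$ and $y$. The projections have a positive linear dependence with probability $2^{2-d}$. Given that dependence, the same combination of the unprojected points is isotropic in the plane of $x$ and $y$. It must fall in the cone spanned by $-x$ and $-y$, which has probability $\alpha/2\pi$. So the conditional mean of $f$ is $2\alpha/\pi$. The integral in (i) equals $1-2\alpha/\pi$.

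(ii) Let $\gamma+\nu$ be the law of $\xi-W\theta$, and put $\psi(z)=(\gamma+z\nu)^kf$. Then $\Gamma(\theta)=\psi(1)$. By (i), the first three Taylor coefficients of $\psi$ are $1$, $0$ and $-\binom k2|m(v'\theta)|_\omega^2$.

For $|z|\ge1$, we have
$$\|\gamma+z\nu\|\le1+2|z|^2|\theta|^2\mathbb EW^2.$$
To see this, condition on $W$. Use (4) when $W|\theta|\le1$, and the bound $1+2|z|$ otherwise.

Suppose $k|\theta|^2\mathbb EW^2\le1/4$. Since $f$ is normalized, $|\psi|\le e^2$ on the circle $|z|^{-2}=k|\theta|^2\mathbb EW^2$. The remaining Taylor coefficients therefore sum to at most $K(k|\theta|^2\mathbb EW^2)^{3/2}$. With (21), this proves (ii) when $d|\theta|^2$ is below a constant.

The general case follows because the simplicial depth of an angularly symmetric density is nonincreasing along rays from the center (Liu (1990), Theorem 3). □

**COROLLARY 7.** *Let $d\ge2$ and $P=N(\mu,I)$, and write $\Gamma_\mu$ for $\Gamma$. There is a universal $c>0$ such that all estimators $\tilde\Gamma$ and $\tilde\mu$ satisfy*
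$$\sup_\mu\mathbb E\sup_\theta|\tilde\Gamma-\Gamma_\mu|\ge c\min\{1,d/\sqrt n\},\qquad\sup_\mu\mathbb E[1-\Gamma_\mu(\tilde\mu)]\ge c\min\{1,d^2/n\}.$$

PROOF. A normal prior on $\mu$ shows that $\sup_\mu\mathbb P\{|\tilde\mu-\mu|\ge c\sqrt{d/n}\}\ge1/2$ for every $\tilde\mu$. With Lemma 6(ii), this gives the second bound.

For the first, let $h=|\mu-\mu'|$. Along the line through $\mu$ and $\mu'$, the function $\Gamma_\mu$ falls from $1$ to at most $1-c$ within $\lceil1/(h\sqrt d)\rceil$ steps of length $h$. Hence
$$\sup_\theta|\Gamma_\mu-\Gamma_{\mu'}|\ge(c/2)\min\{1,h\sqrt d\}.$$
Given $\tilde\Gamma$, let $\tilde\mu$ nearly minimize $\sup_\theta|\tilde\Gamma-\Gamma_{\tilde\mu}|$, and apply the triangle inequality. □

### 6.2. Discretization.

The function $D_n$ is discontinuous, so we must control it between the points of a grid.

For $y=(y_1,\dots,y_n)$, let $T(y)$ be $2^d$ times the fraction of $k$-subsets whose hull has the origin in its interior. Define $T^+(y)$ in the same way, counting the hulls within distance $n^{-10}$ of the origin. Put $s=\lfloor k/8\rfloor$. Let $\mathcal E$ be the set of $y$ such that $\max|y_i|\le n$ and every hull of at most $s$ points is at distance at least $1/n$ from the origin.

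**LEMMA 8.** *Let $d\ge7$ and $n\ge4k^2$, and let $y$ have law $\gamma^n$. If $q$ is a positive integer with $qk/n\le2^{-32}$, then $\|(T^+-T)\,\mathcal E\|_q\le K(qk/n)^2$.*

PROOF. Let $\Delta$ be a regular simplex, centered at the origin, with inradius $n^{-10}$. It lies in the ball of radius $n^{-9}$.

A simplex counted by $T^+$ but not by $T$ has a facet that meets $\Delta$. Consider a vertex of the intersection. The smallest faces of the facet and of $\Delta$ that contain it have dimensions summing to at most $d$. So, for some $1\le j\le d$, the hull of $k-j$ of the points meets a $j$-dimensional face $A$ of $\Delta$. Therefore
$$T^+-T\le2^d\sum_{j=1}^d\binom kj\sum_{\dim A=j}U_A, \tag{22}$$
where $U_A$ is the fraction of $(k-j)$-subsets whose hull meets $A$.

Fix $A$, and let $E$ be the linear subspace parallel to it. Condition on the projections of the $y_i$ onto $E^\perp$. Call a $(k-j)$-subset $I$ *live* if its projected hull contains the point onto which $A$ projects, and let $\beta_i^I$ be the barycentric coordinates of that point. By general position, (18) and (3), the live fraction is almost surely at most $2^{j+1-d}$. If the hull of $I$ meets $A$, then $I$ is live and
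$$\Big|\sum_{i\in I}\beta_i^Iy_i\Big|\le n^{-9}. \tag{23}$$

Expand $U_A^q$ as an average over sequences $I_1,\dots,I_q$. Call an index in $I_l$ *old* if it belongs to an earlier set. Call $I_l$ *crowded* if it has more than $s$ old indices.

Suppose that $I_l$ is not crowded, and that $\mathcal E$ and (23) hold. The total weight $w$ on its new indices then satisfies $(1-w)/n-wn\le n^{-9}$. So some new index has weight at least $n^{-3}$. This last condition depends only on the projections. When it holds, integrating over the $E$-component of that new point shows that (23) has conditional probability at most $n^{-6j}$. The earlier sets do not involve that point.

Whatever the earlier sets are, the fraction of crowded choices of $I_l$ is at most $2^k(qk/n)^{s+1}$. Integrate, and then average, in the order $l=q,\dots,1$. This gives
$$\|U_A\,\mathcal E\|_q\le2^k(qk/n)^{s+1}+2^{j+1-d}n^{-6j}.$$
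There are $\binom k{j+1}$ faces of dimension $j$. Hence (22) yields
$$\|(T^+-T)\,\mathcal E\|_q\le16^k(qk/n)^{s+1}+2k\sum_{j\ge1}(2k^2n^{-6})^j\le(2^{32}qk/n)^{s+1}+2n^{-4}.$$
Since $s\ge1$, the lemma follows. □

### 6.3. Asymptotic Normality.

The function $D_n$ is lower semicontinuous and takes finitely many values. So $\mathcal M_n$ is almost surely a nonempty bounded open set. Let $\hat\mu_n$ be its centroid, which is affine equivariant. Put
$$\sigma_d=\frac{\sqrt d}{\mathbb EW\,\mathbb E|\xi|},\qquad\theta_n^*=\frac{\sigma_d\sqrt d}n\sum_{i=1}^n\frac{\xi_i}{|\xi_i|}.$$

**ASYMPTOTIC NORMALITY.** *Under (20), A1 and A2,*
$$\sup_{\theta\in\mathcal M_n}\big|\Sigma^{-1/2}(\theta-\mu)-\theta_n^*\big|=o_p\big(\sqrt{d/n}\big). \tag{24}$$
*For any deterministic nonzero vectors $a_n\in\mathbb R^d$,*
$$\frac{\sqrt n\,a_n'(\hat\mu_n-\mu)}{\sigma_d\sqrt{a_n'\Sigma a_n}}\Longrightarrow N(0,1).$$

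As $d\to\infty$, $\sigma_d\to1/\mathbb EW$. For normal data the limiting variance is then that of the sample mean.

PROOF. By (19) and Lemma 6(ii), $\sup_{\mathcal M_n}|\theta|=O_p(\sqrt{d/n}\,\log n)$. Also $|\theta_n^*|=O_p(\sqrt{d/n})$. To prove (24), we may therefore fix $L\ge1$ and work on the event that $\mathcal M_n$ and $\theta_n^*$ lie in the ball of radius $r_n=L\sqrt{d/n}\,\log n$. Eventually $r_n\le n^{-1/4}$.

Let $\Theta$ be an $n^{-11}$-net in this ball, with at most $n^{12d}$ points. Put
$$y_i(\theta)=\xi_i-W_i\theta,\qquad S_\theta(v)=\frac1n\sum_i\operatorname{sgn}(v'y_i(\theta)).$$
Since $y_i(\theta)=W_i(X_i-\theta)$, we have $\Gamma_n(\theta)=T(y(\theta))$.

*A regularity event.* With probability tending to one, $\sum W_i^2\le2n\mathbb EW^2$, $\max W_i\le n^{1/10}$ and $\max|\xi_i|\le n-1$.

The squared distance from the origin to the affine span of $s$ of the $\xi_i$ has law $\chi^2_{k-s}/s$. As $k-s\ge7s$, this distance is below $t<1$ with probability at most $t^{7s}$. So, with probability tending to one, all these distances exceed $n^{-1/7}/\log n$. This is of larger order than $r_n\max W_i\le n^{-3/20}$. Hence $y(\theta)\in\mathcal E$ for all $\theta\in\Theta$.

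*Expansion on the net.* Let $q=\lceil K_0d\log^2n\rceil$, where $K_0$ is a constant to be chosen. By A2, the quantity $\tau$ of the Moment Inequality satisfies
$$\tau^3=O\big((d^2\log^3n/n)^{3/2}\big)=o(d^2/n).$$
Define
$$Q(y)=1+\binom k2\frac{1-n\big|n^{-1}\sum_i\operatorname{sgn}(v'y_i)\big|_\omega^2}{n-1}.$$
By Lemma 6(i), $Q$ is the second-order Hoeffding expansion of $T$ under $\gamma^n$. Part (ii) of the Moment Inequality, Lemma 8 and Markov's inequality show that the set
$$F=\mathcal E\cap\{|T-Q|+|T^+-Q|>K\tau^3\}$$
has $\gamma^nF\le e^{-q}$.

Given the $W_i$, the density of $y(\theta)$ with respect to $\gamma^n$ has second moment $\exp(|\theta|^2\sum W_i^2)$. When $\sum W_i^2\le2n\mathbb EW^2$, Cauchy–Schwarz therefore bounds the conditional probability that $y(\theta)\in F$ by
$$\exp\big(-q/2+L^2\mathbb EW^2\,d\log^2n\big).$$
Choose $K_0$ to make this at most $n^{-13d}$. It follows that, uniformly over $\Theta$, both $T(y(\theta))$ and $T^+(y(\theta))$ equal
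$$1+\binom k2\frac{1-n|S_\theta|_\omega^2}{n-1}+o_p(d^2/n). \tag{25}$$

*The quadratic term.* The function $S_\theta-S_0$ is an average of independent elements of $\mathcal L^2(\omega)$. They have mean $-m(v'\theta)$, norm at most $2$, and mean squared norm at most $2c_W|\theta|/\sqrt d$. Apply (5) with exponent $d\log n$, and take the maximum over $\Theta$:
$$\max_\Theta|S_\theta-S_0+m(v'\theta)|_\omega^2=O_p\Big(\frac{d\log^2n}{n^{3/2}}+\frac{d^2\log^2n}{n^2}\Big)=o_p\Big(\frac1{n\log^2n}\Big).$$
By (21), the last bound also holds with $c_Wv'\theta$ in place of $m(v'\theta)$.

Since $\mathbb E|S_0|_\omega^2=1/n$, we have $\max_\Theta|S_0-c_Wv'\theta|_\omega=O_p(\log n/\sqrt n)$. Thus, uniformly over $\Theta$,
$$|S_\theta|_\omega^2=|S_0-c_Wv'\theta|_\omega^2+o_p(1/n)=A_n+\frac{c_W^2}d|\theta-\theta_n^*|^2+o_p(1/n), \tag{26}$$
where $A_n$ does not depend on $\theta$. In completing the square we used $\int vv'\,d\omega=I/d$ and, for a unit vector $u$,
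$$\int v\operatorname{sgn}(v'u)\,d\omega=u\sqrt{2/\pi}\big/\mathbb E|\xi|.$$

*Conclusion.* Let $\theta\in\mathcal M_n$, and let $\theta_1$ and $\theta_2$ be net points nearest to $\theta$ and $\theta_n^*$. Because $|\theta-\theta_1|\max W_i\le n^{-10}$,
$$T^+(y(\theta_1))\ge\Gamma_n(\theta)\ge\Gamma_n(\theta_2)=T(y(\theta_2)).$$
By (25) and (26), $|\theta_1-\theta_n^*|^2\le n^{-22}+o_p(d/n)$, uniformly in $\theta\in\mathcal M_n$. This proves (24).

The centroid also satisfies $|\hat\mu_n-\theta_n^*|=o_p(\sqrt{d/n})$. This difference has a spherically symmetric law. Its component along a deterministic unit vector $a_n$ is therefore $O_p(d^{-1/2})$ times its length, which is $o_p(n^{-1/2})$.

Finally, the variables $\sqrt d\,a_n'\xi_i/|\xi_i|$ have mean zero, variance one and fourth moment at most three. Lyapunov's theorem gives $\sqrt n\,a_n'\theta_n^*/\sigma_d\Longrightarrow N(0,1)$. □

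Apart from scaling, $|S_\theta|_\omega^2$ is the uniformity statistic of Ajne (1968) and Prentice (1978), computed from the directions of the $X_i-\theta$. By (25), the simplicial median is asymptotically a point at which that statistic is smallest.
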